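# Optimal Regret for Bandits with Local Moves on Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits whose $n$ arms are the nodes of a time-varying graph, where the learner can only stay put or move to a current neighbor. Chakraborty, Rege, Monteleoni and Chen proved, under a common-stationary mixing condition, a regret bound in which a mixing time multiplies $n\log T/\Delta_{\min}^2$. We replace this product by the classical $\sum_a\log(nT)/\Delta(a)$ plus a travel cost that is bounded in $T$, and we attain the Lai–Robbins constant for Bernoulli rewards. Our policies only need every time window of some fixed length to have a connected union, which is also necessary for learning from arbitrary starting times. Finally, we determine the minimax regret up to absolute constants in terms of $n$, $T$ and a tour time $H$. It is $\sqrt{nT}+H\Phi$, with an explicit and unavoidable doubly logarithmic factor $\Phi$.

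## I. Introduction

In a stochastic multi-armed bandit, a learner plays one arm per round and sees only that arm's reward. When the arms are places in a changing network, the learner must also travel between them, using whichever edges are present. Chakraborty, Rege, Monteleoni and Chen [1] analyzed three explore-then-commit policies for this problem. For $(W,\rho,\gamma,\pi)$-mixing graph sequences, defined in Section II, their best unconditional guarantee is

$$
\mathbb E R(T)=O\big(\tau_0\Lambda\log(nT)\big),\tag{1}
$$

where

$$
\tau_0=W+\Big\lceil\frac{2}{\rho\gamma}\log\frac1{\pi_*}\Big\rceil,\qquad
\Lambda=\max_a\frac{1}{\pi(a)\max\{\Delta(a),\Delta_{\min}\}^2}.
$$

To our knowledge this is the best known bound in that setting. They leave the weakening of the structural condition to future work.

We strengthen the conclusion, weaken the hypothesis, and prove lower bounds. The graph enters through a *tour time* $H$, which bounds the travel needed to visit every arm when the learner may pause along the way.

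- **Weakest uniform condition.** Under the hypothesis of [1], $H=O(nW+\log n/(\rho\gamma\pi_*))$. It is finite whenever all windows of some fixed length have connected unions, and this condition characterizes uniform learnability (Theorem 1, Corollary 1).
- **Additive travel cost.** The bound (1) improves to $O(\sum_{a\ne a^\star}\log(nT)/\Delta(a)+H\log(2/\Delta_{\min}))$. For Bernoulli rewards, the optimal asymptotic constant is that of the unconstrained problem (Theorems 2 and 3).
- **Exact minimax rate.** For $n\ge4$ and $4n\le H\le T$, the minimax regret over graph processes with tour time at most $H$ is

$$
\Theta\big(\sqrt{nT}+H\Phi\big),\qquad
\Phi=\log\left(2+\frac{\log(T/n)}{\log(2+H/\sqrt{nT})}\right)\tag{2}
$$

(Theorems 4 and 5). Theorem 6 shows that the term $\log n/(\rho\pi_*)$ is also unavoidable.

None of our policies is given the gaps or any graph parameter other than $n$. Related work and complete proofs are in the appendices.

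## II. Model and Problem Formulation

This section recalls the model of [1] and introduces the tour time. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### A. Bandits with local moves

Each arm $a\in A=\{1,\dots,n\}$, $n\ge2$, yields i.i.d. rewards in $[0,1]$ with mean $\mu(a)$. The unique best arm $a^\star$ has mean $\mu^\star$. Put $\Delta(a)=\mu^\star-\mu(a)$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta(a)$.

The undirected graphs $G_t=(A,E_t)$ are independent of the rewards and of the learner's randomness. In round $t$ the learner, who knows $A$, sees the closed neighborhood $L_t(a_{t-1})$ of its position. It moves to some $a_t\in L_t(a_{t-1})$ and receives a reward $r_t$ from that arm. The regret is $R(T)=\sum_{t\le T}(\mu^\star-r_t)$, so $\mathbb ER(T)=\mathbb E\sum_{t\le T}\Delta(a_t)$. We write $\varphi_t(a)$ for the number of plays of $a$ by round $t$, and $\mathcal F_t$ for the full history through that round.

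### B. Why a condition on the graphs is enough

The *canonical walk* $U_t$ moves from $u$ to a uniform element of $L_t(u)$. Following [1], a sequence is **$(W,\rho,\gamma,\pi)$-mixing** if every $U_t$ is reversible with respect to $\pi$, and any $W$ consecutive rounds include at least $\lceil\rho W\rceil$ in which $U_t$ has absolute spectral gap at least $\gamma$. Here $\rho,\gamma\in(0,1]$, and $\pi_*=\min_a\pi(a)$.

**Definition 1 (Window connectivity).** A sequence is *$W$-connected* if the union of any $W$ consecutive graphs is connected.

A snapshot with a positive gap is connected, so mixing implies $W$-connectivity. The canonical walk can be exponentially slow under the weaker condition [4]. We therefore also use a second kernel $P_t$: draw an arm uniformly from $A$, move there if it is available, and otherwise stay.

**The search rule SEEK$(S)$.** Given a nonempty $S\subseteq A$, stop at once if the current node is in $S$. Otherwise move in blocks of lengths $1,1,2,2,4,4,\dots$, using $U_t$ and $P_t$ in alternate blocks. As soon as a node of $S$ is available, move to it and stop.

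**Definition 2 (Tour time).** A graph process has *tour time at most $H$* if there are $h_1,\dots,h_n>0$ with $\sum_kh_k\le H$ such that the duration $\tau$ of SEEK$(S)$, launched from any node after any round $s$, satisfies $\mathbb E[e^{\tau/h_{|S|}}\mid\mathcal F_s]\le e$.

### C. Scope and examples

**Theorem 1 (Tour-time bounds).** *The tour time is at most*

*(a) $C\big(nW+\frac{\log n}{\rho\gamma\pi_*}\big)$ for a $(W,\rho,\gamma,\pi)$-mixing sequence;*

*(b) $128\,Wn^4$ for a $W$-connected sequence;*

*(c) $C(n+p^{-1}\log n)$ if, given the past, edges appear independently, each with probability at least $p$.*

Part (b) covers sequences excluded from [1]. One example alternates the two perfect matchings of an even cycle, so that no snapshot is connected. Another is a star with a rotating center, which has no common stationary distribution.

Part (c) covers the homogeneous Erdős–Rényi model of [2]. It also covers the edge-Markovian model with appearance and disappearance probabilities $\alpha,\beta$, taking $p=\min\{\alpha,1-\beta\}$. The restriction $\beta=O(1/n)$ of [2] is not needed.

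Call a fixed sequence *uniformly learnable* if there is $f(T)=o(T)$ with the following property. For every $T$, starting round and starting node, some local policy has expected regret at most $f(T)$ over the next $T$ rounds on all reward instances.

**Corollary 1 (Characterization of learnability).** *A sequence is uniformly learnable if and only if it is $W$-connected for some $W$.*

The proofs are in Appendices B and C.

## III. Tours, Sampling, and Optimal Regret

Our policies separate moving from learning. A *tour* of $S$ runs SEEK on the unserved arms of $S$, serves the arm it reaches by staying there for a while, and repeats until all are served. Rounds inside SEEK are *travel rounds*, and their rewards are discarded. The others are *sampling rounds*.

A tour searches for a set of each size at most once. By Jensen's inequality, $\mathbb E[e^{\tau/H}\mid\mathcal F_s]\le e^{h_{|S|}/H}$ for each search. Hence, whatever the pauses, the number $D$ of travel rounds in a tour begun after round $s$ satisfies

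$$
\mathbb E[e^{D/H}\mid\mathcal F_s]\le e,\qquad \mathbb E[D\mid\mathcal F_s]\le H.\tag{3}
$$

Theorems 2–4 assume tour time at most $H$ and use the graphs only through (3).

### A. TEL: tour-based elimination

**Algorithm 1 (TEL, with confidence parameter $\delta\in(0,1)$).** Set $S=A$. For $j=1,2,\dots$, while $|S|>1$:

1. Tour $S$, taking $m_j=\lceil2\cdot4^j\log(8nj^2/\delta)\rceil$ fresh samples from each arm.
2. Delete every arm whose average in this tour is more than $2^{-j}$ below the largest.

Then seek the remaining arm and stay there.

**Theorem 2 (Identification and regret of TEL).** *Let $K=\lfloor\log_2(4/\Delta_{\min})\rfloor$. With probability at least $1-\delta$, TEL identifies $a^\star$ within*

$$
C\sum_{a\ne a^\star}\frac{\log(nK/\delta)}{\Delta(a)^2}+H\Big(K+\log\frac2\delta\Big)
$$

*rounds. For $T\ge2$ and $\delta=1/T$,*

$$
\mathbb ER(T)\le C\sum_{a\ne a^\star}\frac{\log(nT)}{\Delta(a)}+CH\log\min\Big\{T,\frac2{\Delta_{\min}}\Big\}.\tag{4}
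$$

Up to a constant, (4) never exceeds (1). Indeed $\Lambda\ge\sum_{a\ne a^\star}\Delta(a)^{-2}$ and $\Lambda\ge1/\pi_*$, while Theorem 1(a) gives $H\le C\tau_0/\pi_*$. On regular expanders with constant $W,\rho,\gamma$, the bound falls from

$$
\frac{n\log n\,\log(nT)}{\Delta_{\min}^2}\qquad\text{to}\qquad\sum_{a\ne a^\star}\frac{\log(nT)}{\Delta(a)}+n\log n\,\log\frac2{\Delta_{\min}}.
$$

### B. BUF: buffered simulation of a classical policy

**Algorithm 2 (BUF).** Simulate an unconstrained bandit policy $\mathcal B$, answering its requests from one queue of stored rewards per arm. When $\mathcal B$ requests $a$ and finds that queue empty for the $i$-th time, run SEEK$(\{a\})$ and store $2i-1$ new samples.

**Theorem 3 (Asymptotic optimality).** *Let $R^{\mathcal B}$ and $\varphi^{\mathcal B}$ be the regret and play counts of $\mathcal B$ without movement constraints. Then BUF satisfies*

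$$
\mathbb ER(T)\le\mathbb ER^{\mathcal B}(T)+H+(4H+2)\sum_{a\ne a^\star}\sqrt{\mathbb E\varphi^{\mathcal B}_T(a)}.
$$

*For Bernoulli rewards with means in $(0,1)$ and $\mathcal B=$ KL-UCB,*

$$
\lim_{T\to\infty}\frac{\mathbb ER(T)}{\log T}=\sum_{a\ne a^\star}\frac{\Delta(a)}{\operatorname{kl}(\mu(a),\mu^\star)},
$$

*where $\operatorname{kl}$ is the Bernoulli relative entropy.*

This is the Lai–Robbins constant [8], so local movement does not affect the leading term. Appendix D proves Theorems 2 and 3.

### C. ASP: sweeps with a rising aspiration level

The minimax rate requires very few tours. It also leaves no room for a union bound over the arms, which would cost a factor $\sqrt{\log n}$. Our third policy therefore estimates only the number $\mu^\star$.

**SWEEP$(\ell,b)$**, for real $\ell$ and an integer $b\ge1$, is a tour of all of $A$ with the following rules.

- Its sampling rounds are divided into *stages* of $m=n(b^2+1)$ rounds. Stage $i=0,1,\dots$ has *aspiration* $\theta=\ell+i/b$.
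- A *segment* is a maximal run of sampling rounds at one arm within one stage. The learner leaves an arm as soon as the sum of $\theta-r_t$ over the current segment exceeds $b$.
- The sweep returns the aspiration of its last sampling round.

The best arm tends to hold the learner until $\theta$ reaches $\mu^\star$, and after that every arm is left quickly. The returned value is thus typically within $O(1/b)$ of $\mu^\star$.

For $T\ge n$, put $X=\sqrt{T/n}$, $N=\sqrt{nT}$, and

$$
y_j=X^{(9/10)^j},\quad J=\min\{j\ge0:y_j\le2\},\quad b_j=\lceil X/y_j\rceil,\quad d_j=\lceil Ny_{j-1}^{5/4}\rceil.
$$

**Algorithm 3 (ASP, with horizon $T$).** Set $\ell_0=0$.

1. For $j=1,\dots,J$, run SWEEP$(\ell_{j-1},b_j)$. If its travel reaches $d_j$ rounds, abandon it and go to step 2. If it returns $\theta_j$, set $\ell_j=\theta_j-(3+y_j^{1/4})/b_j$.
2. Let $\ell$ be the last level computed and $b=\lceil X\rceil$. Run SWEEP$(\ell-i/b,b)$ for $i=0,1,\dots$ until round $T$.

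**Theorem 4 (Minimax regret of ASP).** *For $T\ge n$ and every reward instance, $\mathbb ER(T)\le C(\sqrt{nT}+H\Phi)$, with $\Phi$ as in (2). In particular, if $H\ge4n$,*

$$
\mathbb ER(T)\le C\big(\sqrt{nT}+H\log\log(H/n)\big).
$$

The departure rule bounds the sampling regret on every sample path. The budget $d_j$ is the order of the regret that would result from skipping all remaining refinements. Abandoning a sweep at that point is how ASP adapts to the unknown $H$. The proof is in Appendix E.

### D. When these bounds cannot be improved

**Theorem 5 (Matching lower bound).** *Let $n\ge4$ and $4n\le H\le T$. There is a fixed sequence with tour time at most $H$ on which every local policy, even one that knows the sequence, has*

$$
\mathbb ER(T)\ge c\big(\sqrt{nT}+H\Phi\big)
$$

*for some Bernoulli instance. The sequence is $(w,1/w,1/2,\pi)$-mixing, with $w=\lfloor H/(4n)\rfloor$ and $\pi_*\ge1/(2n)$.*

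Theorems 4 and 5 establish (2). At $H=\sqrt{nT}$ the rate is $\sqrt{nT}\log\log(T/n)$, so no policy achieves $O(\sqrt{nT}+H)$ in general. The next result concerns the mixing parameters themselves.

**Theorem 6 (Necessity of the coverage term).** *There is an absolute $\gamma_0>0$ with the following property. For integers $g,d\ge2$ and $n=4gd$, there is a distribution $\pi$ with $1/\pi_*=\Theta(nd)$. Let $W\ge1$, $\rho\in[1/W,1]$, $h=1/(\rho\pi_*)$ and $T\ge h$. Then every local policy has*

$$
\mathbb ER(T)\ge c\big(\sqrt{nT}+h\log\min\{n,T/h\}\big)
$$

*on some $(W,\rho,\gamma_0,\pi)$-mixing sequence and some reward instance.*

Varying $d$ makes $\pi_*$ range from order $1/n$ to order $1/n^2$, the smallest possible. Suppose $T\ge\sqrt n\,h$ and $nW=O(h\log n)$. The second condition holds whenever $\rho W=O(\log n)$. Then Theorems 1(a), 4 and 6 determine the minimax regret of these mixing classes to within the factor $\Phi$. Both lower bounds are proved in Appendix F.

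## IV. Conclusion

Connected window unions are necessary and sufficient for uniform learnability under local moves. Under this condition the classical statistical rates are attainable, and (2) gives the worst-case price of travel.

Some gaps remain. We have not shown that the factor $1/\gamma$ and the term $nW$ in Theorem 1(a), or the factor $n^4$ in Theorem 1(b), are needed in the regret. The instance-optimal and minimax guarantees also come from different policies.

## Appendix A. Related work and positioning

The model, the mixing condition and the rule of stepping directly onto an available target come from [1]. For specific random graph processes, [2] obtains regret $O(n\log(nT)/\Delta_{\min}^2)$. On a known static graph, Zhang, Johansson and Li [3] already travel to an arm and stay there. They obtain $O(\sqrt{nT\log T}+n\cdot\mathrm{diam}\cdot\log T)$, as well as a gap-dependent bound with an additive travel cost. Their navigation uses shortest paths, which are unavailable here.

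The tools behind Theorem 1 come from random walks and consensus. The kernel $P_t$ is a version of the maximum-degree walk of [4]. Part (a) combines the contraction argument of [1] with the killed-operator method of [5]. Part (b) adapts the sorted-cut argument of [6] to a killed walk. Window connectivity is a standard assumption in that literature.

TEL is standard action elimination [7] organized into tours. Attaining the Lai–Robbins constant with few switches goes back to [10], and feeding a simulated policy from queues is borrowed from [11].

The closest relatives of Theorems 4 and 5 concern limited switching, batching and streaming. Doubly exponential schedules appear in [12, 13]. Simchi-Levi and Xu [14] find the regret under a hard switching budget up to logarithmic factors, and show that $\Omega(n\log\log T)$ switches are needed for near-optimal regret. The multiscale scheme in our lower bound follows this line of work. Tours resemble passes over a stream of arms [15, 16], and controlling the error after each pass in expectation is an idea of [16]. Our departure rule is a one-sided sequential test [17], and aspiration levels are familiar from satisficing [18].

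What we add is the rising-aspiration sweep with travel budgets, the rate (2) up to absolute constants, the construction in Theorem 6, and the resulting guarantees for unknown dynamic graphs.

## Appendix B. Why no weaker condition suffices

*Proof of Corollary 1.* Every suffix of a $W$-connected sequence is $W$-connected, so Theorems 1(b) and 4 give sufficiency.

Conversely, choose $W$ with $f(W)<W$, and suppose some $W$ consecutive graphs have a disconnected union. Start the learner at the beginning of that window in one component. Give reward $1$ to one arm in another component and $0$ to all other arms. Every policy has regret $W$ in the window, a contradiction. ∎

## Appendix C. Technical lemmas on navigation

Let $\xi$ be geometric, with $\Pr(\xi=i)=2^{-i}$ for $i\ge1$. Then $\mathbb Ee^{\xi/4}<2$. Say that a walk *finds $S$ in $u$ rounds* if, from every node and time, it visits $S$ within $u$ rounds with probability at least $1/2$.

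**Lemma 1 (Combining the walks).** *If either walk finds $S$ in $u$ rounds, then SEEK$(S)$ satisfies $\mathbb Ee^{\tau/(32u)}<2$.*

*Proof.* For $i\ge1$, choose $j$ with $iu\le2^j<2iu$. Both blocks of length $2^j$ end within $2^{j+2}<8iu$ rounds. A search that survives a block has followed that block's walk without visiting $S$. Hence $\Pr(\tau>8iu)\le2^{-i}$, and $\tau$ is stochastically dominated by $8u\xi$. ∎

**Lemma 2 (Hitting a set under mixing).** *On a $(W,\rho,\gamma,\pi)$-mixing sequence, the canonical walk finds every set $S$ of size $k$ in $u_1+u_2$ rounds, where*

$$
u_1=W+\Big\lceil\frac{\log n}{\rho\gamma}\Big\rceil,\qquad u_2=W+\Big\lceil\frac2{\rho\gamma k\pi_*}\Big\rceil.
$$

*Proof.* Call a round *good* if its gap is at least $\gamma$. Any $u$ consecutive rounds contain at least $\rho(u-W)$ good ones. In a good round the graph is connected and $\pi(a)\propto1+\deg_t(a)$, so $\pi_*\ge n^{-2}$.

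Work in $L^2(\pi)$. By reversibility, the density $f$ of the walk with respect to $\pi$ evolves by $f\mapsto U_tf$. Initially $\|f-1\|\le\pi_*^{-1/2}\le n$. This norm never increases, and it contracts by a factor $1-\gamma$ in each good round. After $u_1$ rounds, $\|f-1\|\le1$ and so $\|f\|\le\sqrt2$.

Let $\Pi$ set the coordinates in $S$ to zero. If $\psi$ vanishes on $S$, Cauchy–Schwarz gives $\langle\psi,1\rangle^2\le(1-\pi(S))\|\psi\|^2$. In a good round, therefore,

$$
|\langle\psi,U_t\psi\rangle|\le(1-\gamma)\|\psi\|^2+\gamma\langle\psi,1\rangle^2\le(1-\gamma k\pi_*)\|\psi\|^2.
$$

The self-adjoint operator $\Pi U_t\Pi$ thus has norm at most $1-\gamma k\pi_*$ in good rounds, and at most $1$ in all rounds. The probability of avoiding $S$ for $u_2$ more rounds is the $L^1(\pi)$ norm of $f$ after these operators are applied. It is at most $\sqrt2e^{-2}<1/2$. ∎

**Lemma 3 (Hitting a node under window connectivity).** *On a $W$-connected sequence, the walk $P_t$ finds every node $z$ in $4Wn^3$ rounds.*

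*Proof.* We have $P_t=I-\mathcal L_t/n$, where the Laplacian $\mathcal L_t$ has spectrum in $[0,n]$. Hence $P_t$ is symmetric and $P_t^2\preceq P_t$. Let $p_t(v)$ be the probability of being at $v$ without having visited $z$, and let $V_t=\sum_vp_t(v)^2$. The vector $p_t$ is $P_tp_{t-1}$ with coordinate $z$ set to zero, so

$$
V_{t-1}-V_t\ge\frac1n\sum_{uv\in E_t}\big(p_{t-1}(u)-p_{t-1}(v)\big)^2.\tag{5}
$$

Consider the window after round $s$. Order the nodes so that the values of $p_s$ are $x_1\ge\dots\ge x_n=0$, with $z$ last. Cut $i$ separates the first $i$ nodes from the rest. Assign it to the first round of the window in which an edge crosses it, and to one such edge. Before that round, values on the upper side stay at least $x_i$ and values on the lower side stay at most $x_{i+1}$.

If the set $I$ of cuts is assigned to edge $uv$ in round $t$, it follows that

$$
|p_{t-1}(u)-p_{t-1}(v)|\ge x_{\min I}-x_{\max I+1}\ge\sum_{i\in I}(x_i-x_{i+1}).
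$$

Summing (5) over the window, and using Cauchy–Schwarz and $V_s\le x_1$, gives

$$
V_s-V_{s+W}\ge\frac1n\sum_{i<n}(x_i-x_{i+1})^2\ge\frac{x_1^2}{n^2}\ge\frac{V_s^2}{n^2}.
$$

So $1/V$ grows by at least $n^{-2}$ per window. After $4n^3$ windows, $V\le1/(4n)$, and the survival probability is at most $\sqrt{nV}\le1/2$. ∎

*Proof of Theorem 1.* For (a), take $h_k=32(u_1+u_2)$ and sum over $k$, using $n\le1/\pi_*$. For (b), take $h_k=128Wn^3$. For (c), each round ends a search for $k$ targets with conditional probability at least $1-e^{-pk}$. Thus $\tau$ is dominated by $\lceil1/(pk)\rceil\xi$, and $h_k=4\lceil1/(pk)\rceil$ suffices. ∎

By conditioning on the sequence, (a) and (b) also hold for random processes that satisfy their hypotheses almost surely.

## Appendix D. Proofs of the main results for TEL and BUF

*Proof of Theorem 2.* Given the past, an average taken in tour $j$ deviates from its mean by more than $2^{-j-1}$ with probability at most $\delta/(4nj^2)$, by Hoeffding's inequality. So with probability at least $1-\delta/2$, no such deviation occurs.

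On this event $a^\star$ is never deleted, and tour $j$ deletes every remaining arm with $\Delta(a)>2^{1-j}$. Arm $a$ therefore takes part in at most $\lfloor\log_2(4/\Delta(a))\rfloor\le K$ tours. Summing the $m_j$ bounds its samples by $C\log(nK/\delta)/\Delta(a)^2$. Before commitment, $a^\star$ is sampled as often as the last arm deleted.

By (3), the travel $D$ in the first $K$ tours satisfies $\mathbb Ee^{D/H}\le e^K$. It exceeds $H(K+\log(2/\delta))$ with probability at most $\delta/2$. This proves the first claim.

Now take $\delta=1/T$. Only tours with $j\le1+\log_4T$ can begin within the horizon, and for these $m_j\le C4^j\log(nT)$. On the event above, sampling arm $a$ thus costs at most $C\log(nT)/\Delta(a)$. The first $\min\{K,1+\log_4T\}$ tours and the final search each have expected travel at most $H$. The failure event contributes at most $T\delta/2$. Adding these terms gives (4). ∎

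*Proof of Theorem 3.* Draw in advance an i.i.d. table of rewards for each arm, and use it for that arm's sampling rounds. The requests of $\mathcal B$ are then its plays in an unconstrained run on these tables.

Let $i_a$ count the refills of $a$ begun within the horizon, and suppose $i_a\ge1$. The last one was triggered by request number $(i_a-1)^2+1$ for $a$. Fewer than $T$ rewards had been collected by then, so this was among the first $T$ requests. Hence $\varphi_T^{\mathcal B}(a)\ge(i_a-1)^2+1$, which gives

$$
i_a\le2\sqrt{\varphi^{\mathcal B}_T(a)},\qquad i_a^2\le\varphi^{\mathcal B}_T(a)+2\sqrt{\varphi^{\mathcal B}_T(a)}.
$$

Both inequalities also hold when $i_a=0$.

Arm $a$ has at most $i_a^2$ sampling rounds. A search for $a^\star$ takes positive time only if it is the first search or follows a refill of another arm. So at most $1+2\sum_{a\ne a^\star}i_a$ searches take positive time, each with conditional mean at most $H$. Taking expectations and applying Jensen's inequality proves the first claim.

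For Bernoulli rewards, KL-UCB is horizon-free and $\limsup_T\mathbb ER^{\mathcal B}(T)/\log T$ is at most the stated constant [9, Theorem 10.6]. The additional terms are then $O(\sqrt{\log T})$. Conversely, every policy with regret $o(T^\varepsilon)$ for all $\varepsilon>0$ on all such instances has lower limit at least that constant [8]. This applies to BUF, with the graphs viewed as internal randomness. ∎

## Appendix E. Proofs of the main results for ASP

Consider a segment of length $l$ with aspiration $\theta$. The sum of $\theta-r_t$ over its first $l-1$ rounds is at most $b$, and its last round has regret at most $1$. Therefore

$$
\sum_{\text{segment}}(\mu^\star-r_t)\le b+1+(l-1)(\mu^\star-\theta).\tag{6}
$$

**Lemma 4 (One sweep).** *Condition on the history before SWEEP$(\ell,b)$, and let $\eta=(\mu^\star-\ell)_+$.*

*(i) The regret of its sampling rounds is at most $6nb(1+b\eta)^2$, even if it is interrupted.*

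*(ii) For $z>0$, it returns a value at most $\mu^\star-z/b$ with probability at most $2e^{-8z}$.*

*(iii) For $z\ge1$, it returns a value above $\max\{\ell,\mu^\star+(3+z)/b\}$ with probability at most $2e^{-z}$.*

*Proof.* Call a stage *full* if all its $m$ rounds take place. A stage has at most $n$ segments, so $\sum(l-1)\ge nb^2$ over a full stage.

(i) The number of segments is at most $n$ plus the number of full stages. When summing (6), set aside $n(b+1)$ and charge $b+1$ to each full stage.

A stage with $\theta\ge\mu^\star+1/b$ then contributes at most $b+1-nb\le0$ if it is full, and at most $0$ otherwise. There are at most $b\eta+2$ other stages. Each contributes at most $b+1+m\eta\le2nb(1+b\eta)$. The claim follows.

(ii) Each stage has at most one segment at $a^\star$. Suppose its aspiration is $\theta=\mu^\star-v/b$ with $v>0$. By Hoeffding's lemma, $\exp\big(\frac{8v}{b}\sum(\theta-r_t)\big)$ is a supermartingale along that segment. By the maximal inequality, the learner leaves $a^\star$ in this stage with probability at most $e^{-8v}$.

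The event in (ii) requires such a departure with $v\ge z$. The possible values of $v$ are spaced by $1$, and $\sum_{i\ge0}e^{-8(z+i)}\le2e^{-8z}$.

(iii) On this event, the stage before the last is full and has aspiration $\mu^\star+(2+v)/b$ for some $v\ge z$. For such a stage, (6) gives

$$
\sum_{\text{stage}}(r_t-\mu^\star)\ge nb(2+v)-n(b+1)\ge nbv.
$$

Whether a round belongs to a given stage is decided before its reward is drawn, and every reward has conditional mean at most $\mu^\star$. For a given $v$, the Azuma–Hoeffding inequality bounds the probability by $\exp(-2n^2b^2v^2/m)\le e^{-v}$. Summing over $v$ proves (iii). ∎

*Proof of Theorem 4.* For $1\le j\le J$ we have $y_{j-1}/y_j>2^{1/10}$, $y_j\ge1$, and $X/y_j\le b_j\le2X/y_j$. In particular $\sum_{j=0}^Jy_j^{-1/5}\le C$. Recall that $N=nX=T/X$.

Let $\eta_j=(\mu^\star-\ell_j)_+$ if $\ell_j$ is computed, and $\eta_j=0$ otherwise. Lemma 4(ii) gives

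$$
\mathbb E\eta_j^2\le Cy_j^{5/2}/X^2.\tag{7}
$$

This also holds for $j=0$, since $\eta_0\le1$ and $y_0=X\ge1$. Put $\Sigma=\sum_{j=1}^J\min\{H,d_j\}$.

*Cost of step 1.* By Lemma 4(i) and (7), the expected sampling regret of sweep $j$ is at most

$$
Cnb_j\big(1+b_j^2\,\mathbb E\eta_{j-1}^2\big)\le CN\big(y_j^{-1}+y_{j-1}^{5/2}y_j^{-3}\big)\le CNy_{j-1}^{-1/5}.
$$

These terms sum to at most $CN$. The expected travel in step 1 is at most $\Sigma$.

*Accuracy of the final level.* Let $\eta=(\mu^\star-\ell)_+$ and $\omega=(\ell-\mu^\star)_+$ for the level used in step 2. Set both to zero if that step is not reached.

Given the history before sweep $j$, which determines $\eta_{j-1}$, that sweep is abandoned with probability at most $\min\{1,H/d_j\}$. By (7), $T\,\mathbb E\eta_{j-1}\le Cd_j$ and $T\,\mathbb E\eta_J\le CN$. Thus

$$
T\,\mathbb E\eta\le T\,\mathbb E\eta_J+\sum_{j=1}^JT\,\mathbb E\eta_{j-1}\min\{1,H/d_j\}\le C(N+\Sigma).\tag{8}
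$$

Let $\omega_j=(\ell_j-\mu^\star)_+$ if sweep $j$ returns $\theta_j>\ell_{j-1}$, and $\omega_j=0$ otherwise. The level can rise only in the first case, so $\omega\le\sum_j\omega_j$. Lemma 4(iii) gives $\Pr(b_j\omega_j>z)\le2\exp(-y_j^{1/4}-z)$ for $z\ge0$. Hence

$$
\mathbb E\omega\le\frac2X\sum_{j=1}^Jy_j\exp(-y_j^{1/4})\le\frac CX.\tag{9}
$$

*Cost of step 2.* Here $m>T$, so the aspiration is constant within each sweep. Let $Q$ count the sweeps begun. At most $b\omega+2$ of them have aspiration above $\mu^\star-1/b$. By Lemma 4(ii), each later one ends within the horizon with conditional probability at most $1/2$. So $\mathbb EQ\le b\,\mathbb E\omega+4\le C$ by (9).

By (6), the sampling regret of step 2 is at most

$$
Qn(b+1)+T(\eta+Q/b)\le4QN+T\eta.
$$

Its expected travel is at most $H\,\mathbb EQ$. Together with (8) and step 1, this gives $\mathbb ER(T)\le C(N+H+\Sigma)$.

*The sum $\Sigma$.* If $y_{j-1}^{5/4}>2+H/N$, then $(10/9)^{j-1}\le e^\Phi$. Since $\Phi\ge\log2$, there are at most $C\Phi$ such indices, and each contributes at most $H$. For the other indices, $d_j\le2Ny_{j-1}^{5/4}\le2(2N+H)$, and the middle quantity decreases geometrically. Hence $\Sigma\le C(N+H\Phi)$, which proves the first bound.

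Finally, let $H\ge4n$. If $X\le(H/n)^2$, then $\Phi\le C\log\log(H/n)$. Otherwise $H\Phi\le n\sqrt X\log(2+3\log X)\le CN$. ∎

## Appendix F. Proofs of the lower bounds

We use the classical fact that for $T\ge n\ge2$, every bandit policy has expected regret at least $c\sqrt{nT}$ on some Bernoulli instance [19, proof of Theorem 5.1]. It applies to local policies on any fixed sequence. Expected regret is continuous in the Bernoulli means, so allowing ties for the best arm does not change its supremum.

In both constructions, rounds $1,w+1,2w+1,\dots$ are *open*. All other rounds have no edges. In those rounds $U_t=I$, which is reversible with respect to every distribution.

### Proof of Theorem 5

*The graphs.* Take $k=\lfloor n/2\rfloor\ge2$ *outer* arms and $n-k$ *inner* arms. In an open round, join every pair except pairs of outer arms. The learner starts at an inner arm.

In an open round, $U_t(u,v)\ge1/n$ for every $u$ and every inner $v$. All rows thus share mass at least $1/2$, so every nontrivial eigenvalue has modulus at most $1/2$. The degrees give $\pi_*\ge1/(2n)$.

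In an open round, either kernel moves from an outer arm to an inner one with probability at least $1/2$. From an inner arm, every target is available. So any search is dominated by $w(1+\xi)$. Since $\mathbb Ee^{(1+\xi)/4}<2e^{1/4}<e$, the tour time is at most $4nw\le H$. Note also that $kw\ge cH$.

Fix a policy, and let $\bar R$ be the supremum of its expected regret over Bernoulli instances. With $X$ and $N$ as in Section III-C, the classical bound gives $\bar R\ge cN$. It remains to show $\bar R\ge cH\Phi$.

*One tour is needed.* If all rewards are zero, at most $k/2$ outer arms are visited in the first $\lfloor k/2\rfloor w\le T$ rounds. Some outer arm is therefore missed with probability at least $1/2$. Changing its reward to $1$ shows that $\bar R\ge cH$. We may thus assume that $\Phi$ exceeds a large absolute constant.

*Many tours are needed.* Let $q=\max\{\bar R/k,X\}$, so that $kq\le C\bar R$. Define

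$$
B=2^{18}q,\quad x_0=4,\quad x_{j+1}=\sqrt{Bx_j},\quad t_j=\lceil32kqx_j\rceil,\quad s_j=x_j^2/512.
$$

Under the null law $\Pr_0$, inner arms pay $0$ and outer arms are Bernoulli$(1/2)$. We claim that if $t_j\le T$, then every outer arm $a$ satisfies

$$
\Pr\nolimits_0\big(\varphi_{t_j}(a)\le s_j\big)\le1/8.\tag{10}
$$

Call this event $\mathcal E$. From $32kqx_j\le nX^2\le3kq^2$ we get $x_j\le q$, and hence $s_j\le t_j/2$. Let $\Pr_a$ raise the mean of $a$ to $1/2+1/x_j$. Under that law, $\sum_t\Delta(a_t)\ge t_j/(2x_j)\ge16\bar R$ on $\mathcal E$. So $\Pr_a(\mathcal E)\le1/16$.

The event $\mathcal E$ is determined by the first $\lfloor s_j\rfloor$ rewards of $a$, the rewards of the other arms, and the policy's randomness. The relative entropy of these variables under $\Pr_a$ with respect to $\Pr_0$ is at most $4s_j/x_j^2=1/128$. By Pinsker's inequality, the two probabilities of $\mathcal E$ differ by at most $1/16$. This proves (10).

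Now suppose $t_{j+1}\le T$. At time $t_j$, at most $t_j/s_{j+1}\le k/8$ arms have more than $s_{j+1}$ plays. By (10), at least $7k/8$ outer arms have that many at time $t_{j+1}$, in expectation under the null. So the expected number of distinct outer arms played in $(t_j,t_{j+1}]$ is at least $3k/4$.

Passing between two outer arms takes at least $w$ rounds on inner arms. The expected null regret in this interval is therefore at least $(3k/4-1)w/2\ge kw/8$. Consequently,

$$
t_M\le T\quad\Longrightarrow\quad\bar R\ge Mkw/8.\tag{11}
$$

*Counting intervals.* If $q\ge w\Phi$, then $\bar R\ge ckq\ge cH\Phi$ and we are done. Otherwise $q/X\le\Phi H/N$, so

$$
\log(2^{24}q^2/X^2)\le C\Phi\log(2+H/N).
$$

Since $x_M=B(4/B)^{2^{-M}}\le BX^{-2^{-M}}$, we have $t_M/T\le2^{24}(q/X)^2X^{-2^{-M}}$. Also $\log X=\frac12(e^\Phi-2)\log(2+H/N)$ by the definition of $\Phi$. Thus $t_M\le T$ whenever $2^{-M-1}(e^\Phi-2)\ge C\Phi$. For large $\Phi$ this holds with $M=\lceil\Phi\rceil$, and (11) completes the proof. ∎

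### Proof of Theorem 6

*The graphs.* Let $w=\lfloor W/\lceil\rho W\rceil\rfloor\ge1/(4\rho)$. Every window of length $W$ then has at least $\lceil\rho W\rceil$ open rounds.

Fix a graph $\Gamma$ on $g$ vertices with maximum degree at most $C$ and second Laplacian eigenvalue at least $c$. Such expanders exist for all large $g$ [20], and complete graphs serve for the remaining $g$. Each vertex of $\Gamma$ carries a group of $d$ *hubs*, $d$ *gates* and $d$ *ballast* nodes. There are also $k=gd$ *leaves*. An open round has the following edges.

- Hubs in the same group, or in groups adjacent in $\Gamma$, are joined.
- In each group, a fresh uniformly random hub is *active* and is joined to the group's gates. The other hubs are joined to the group's ballast nodes.
- Gates and leaves are joined by a uniformly random perfect matching. It is redrawn independently for each *epoch* of $d$ consecutive open rounds.

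The degrees in open rounds are fixed: $\Theta(d)$ for hubs, $d-1$ for ballast nodes, $2$ for gates and $1$ for leaves. So $\pi\propto1+\deg$ is a common reversible distribution, and $1/\pi_*=\Theta(nd)$. In particular $h\le Ckdw$.

*The spectral gap.* For an open round, write

$$
\mathcal Q_\pm(f)=\sum_{uv\in E_t}(f(u)\pm f(v))^2,\qquad \mathcal N(f)=\sum_v(1+\deg v)f(v)^2.
$$

The variational formulas for $U_t$, over nonconstant and nonzero $f$ respectively, are

$$
1-\lambda_2=\min_f\frac{\mathcal Q_-(f)}{\min_{x\in\mathbb R}\mathcal N(f-x)},\qquad
1+\lambda_n=\min_f\frac{\mathcal Q_+(f)+2\sum_vf(v)^2}{\mathcal N(f)}.
$$

Apply $f(u)^2\le2f(v)^2+2(f(u)\pm f(v))^2$ along the leaf–gate, gate–hub and ballast–hub edges. Each hub meets exactly $d$ of these, so for either sign

$$
\mathcal N(f)\le C\Big(d\sum_{\text{hubs}}f^2+\mathcal Q_\pm(f)\Big).\tag{12}
$$

The Laplacian of the hub subgraph acts as $d$ times that of $\Gamma$ on functions constant on groups. On functions summing to zero in each group, its eigenvalues are at least $d$. After centering $f$ on the hubs, we therefore have $d\sum_{\text{hubs}}f^2\le C\mathcal Q_-(f)$, and (12) gives $1-\lambda_2\ge c$.

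On the hubs of one group, $\sum_{u<v}(f(u)+f(v))^2+2\sum f^2\ge d\sum f^2$. So (12) also gives $1+\lambda_n\ge c$. Every realization is thus $(W,\rho,\gamma_0,\pi)$-mixing for an absolute $\gamma_0>0$.

*Most leaves must be seen.* In the null instance, the starting node $a_0$ is a ballast node with constant reward $1/2$, and all other arms pay $0$. For each leaf, an alternative instance changes that leaf's reward to $1$. Let $\bar R$ be the policy's largest expected regret over these instances, averaged over the graphs. All expectations below are under the null.

Let $u$ be the number of leaves that appear in no observed neighborhood by round $T$. An alternative run agrees with the null run until its leaf is seen, and has regret at least $T/2$ if that never happens. Hence

$$
\mathbb Eu\le2k\bar R/T.\tag{13}
$$

*Seeing leaves is costly.* Let $V$ count the open rounds begun away from $a_0$. Each follows $w$ rounds of zero reward, so $\mathbb EV\le2\bar R/w$.

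An *excursion* is a maximal run of consecutive open rounds begun on gates or leaves. It must be preceded by an open round begun on the active hub. Given the past, the learner's hub is active with probability $1/d$. The expected number of excursions is therefore at most $\mathbb EV/d$.

A *trial* is a round in which the learner sees a matching edge not yet seen in the current epoch. Within one excursion and one epoch, the learner stays on a single matched pair. An excursion of $v$ open rounds thus has at most $2+v/d$ trials. The expected number of trials is at most $3\,\mathbb EV/d\le6\bar R/(dw)$.

New leaves are seen only in trials begun on a gate. Before such a trial, fewer than $d\le k/2$ edges of the current matching are known. Given the learner's observations, the gate's partner is uniform among at least $k/2$ leaves. If $i$ leaves are still unseen, the trial reveals one with probability at most $2i/k$.

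Award $1/i$ for such a discovery. Each trial then earns at most $2/k$ in expectation, and the total award is $\sum_{i=u+1}^k1/i\ge\log\frac{k+1}{u+1}$. Jensen's inequality and (13) give

$$
\frac{C\bar R}{h}\ge\frac{12\bar R}{kdw}\ge\log\frac{k+1}{\mathbb Eu+1}\ge-\log\Big(\frac1k+\frac{2\bar R}T\Big).
$$

Put $z=\bar R/h$. Then either $e^{-Cz}\le2/k$ or $e^{-Cz}\le4zh/T$. In the first case $z\ge c\log n$, because $k=n/4\ge4$. In the second case $T/h\le4ze^{Cz}\le e^{(C+4)z}$, so $z\ge c\log(T/h)$.

Thus $\bar R\ge ch\log\min\{n,T/h\}$, and some realization of the graphs has at least this expected regret. Taking the larger of this and the classical bound, which applies since $T\ge h\ge n$, proves the theorem. ∎
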